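# Sharp Limits for One-Saddle Algorithms in Common-Kernel Bimatrix Games

Claude

*Autonomous unpublished manuscript*

Entrywise Auxiliary Games, Saddle Polytopes, Robustness Certificates, and Compressed Selectors

**Abstract**

Gondauri computes a $1/5$-approximate Nash equilibrium of the symmetric game $R_T=(J+2T-T^{\mathsf T})/3$, where $T\in[0,1]^{m\times m}$, from one saddle point of $2T-T^{\mathsf T}$. We prove that $1/5$ is optimal for a much larger family of methods. A method may solve one zero-sum game obtained from the payoffs by any fixed rational entrywise rule, add any fixed number of best responses, and mix the resulting strategies arbitrarily. Under worst-case tie-breaking it cannot guarantee less than $1/5$. For Gondauri's rule no ties are needed. Two saddle problems do better and give $17/86$.

Minimizing regret over the saddle polytopes is NP-hard. Under ETH, distinguishing minimum $0$ from minimum at least $1/5-\delta$ takes quasi-polynomial time, and such time suffices. The guarantee $1/5+2\eta$ of the projection algorithm is also sharp. For small constant saddle value $v$ and distance $\eta$, no polynomial-time algorithm guarantees regret below $v/3+2\eta$, assuming ETH for PPAD.

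Finally, consider all games with $N$ columns that force a uniform distribution on $q$ labels. As $q,N/q\to\infty$, we determine the best coefficient relating total variation to the sum of the regrets, up to a factor $1+o(1)$. For subexponential $N$ it is $\sqrt{q/(2\ln(N/q))}$. The coefficient for maximum regret is at most twice as large.

# 1 Introduction

Once an approximation algorithm has been analyzed tightly, one can ask which of its design choices is responsible for the constant. We study this question for the algorithm of Gondauri [1] on the *common-kernel* games

$$R_T=\frac{J+D_T}{3},\qquad C_T=R_T^{\mathsf T},\qquad D_T=2T-T^{\mathsf T},\qquad T\in[0,1]^{m\times m},\tag{1}$$

where $J$ is the all-ones matrix. Let $v$ be the value of the zero-sum game $D_T$, with row-optimal strategy $x$ and column-optimal strategy $y$. The profiles $(y,y)$ and $(x,x)$ have regrets at most $v/3$ and $(1-v)/2$, so one of them has regret at most $1/5$.

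**What might be improved?** Four refinements are proposed in [1]:

- choose a saddle pair whose connecting segment beats $1/5$ (Open Problem 10.1);
- optimize over both saddle polytopes (10.2);
- lower the coefficient $2$ in the guarantee $1/5+2\eta$ for games at distance $\eta$ from the class (10.4);
- compress a selector gadget with $2^q+1$ actions to polynomial size (10.5).

We answer all four negatively, with matching bounds. We also allow the matrix $D_T$ to be replaced by any entrywise function of the payoffs, linear or not, and we allow best responses to be added. The constant is still $1/5$.

**Results and assumptions.**

| Question | Answer | Assumption or restriction | Location |
|---|---|---|---|
| Any one entrywise saddle, best responses, mixing | exactly $1/5$ | worst-case ties | Theorem 4.2 |
| The same with $D_T$ | exactly $1/5$ | any tie-breaking | Proposition 4.3 |
| Minimum over the saddle polytopes | NP-hard; quasi-polynomial scheme | none | Section 5 |
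| Minimum $0$ versus $1/5-\delta$ | time $m^{(\log m)^{1-o(1)}}$ needed | ETH | Corollary 8.1 |
| Projection guarantee $1/5+2\eta$ | sharp | algorithm of [1]; $\eta\le7/30$ | Proposition 6.1 |
| Certificate $v/3+2\eta$ | optimal in polynomial time | ETH for PPAD; small $v,\eta$ | Corollary 8.2 |
| Selector size versus coefficient | asymptotically exact | total regret; $q,N/q\to\infty$ | Theorem 7.1 |

**The number of saddles matters.** Proposition 4.4 obtains $17/86<1/5$ from two entrywise saddle problems. So $1/5$ is the limit of one-saddle methods and is not the polynomial-time threshold of the class. We do not determine that threshold, which is Open Problem 10.3 of [1].

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4–7 are unconditional. Section 8 derives the conditional consequences, and Section 9 lists limitations.

# 2 Related literature and what remained open

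## 2.1 Auxiliary zero-sum games and mixing

Bosse, Byrka, and Markakis [2] start from the zero-sum game $R-C$ and then use best responses and mixing. Czumaj et al. [3] start from the zero-sum games defined by $R$ and by $C$. These auxiliary games are entrywise in our sense. For general games, Li and Li [4] recently reached about $0.30954$. For symmetric games, Soleymani, Jaillet, and Farina [5] reached $1-1/\sqrt2+\delta$, using a non-entrywise auxiliary game followed by adaptive ones.

The tightness examples in [1, Proposition 5.6] concern only the rule that chooses between $x$ and $y$ according to $v$. Our chain of successive best responses is the device used in lower bounds for fictitious play, such as Conitzer's [6].

## 2.2 Hardness of constrained equilibria

Free games [7] were used to prove quasi-polynomial hardness of constrained approximate equilibria by Braverman, Ko, and Weinstein [8] and by Deligkas, Fearnley, and Savani [9]. We follow that idea. In our reduction, optimality in the auxiliary game forces exactly uniform questions, which preserves the full gap. The matching algorithm is standard sampling [10, 11]. Theorem 6.2 is a padding reduction, and its hardness comes from [12, 13].

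## 2.3 Selectors and stability

Subset selectors go back to Althöfer [14]. Awasthi et al. [15] and Balcan and Braverman [16] reweight an equilibrium at random to show that stable games have concentrated equilibria. That argument already yields the order $\sqrt{q/\log N}$ of our lower bound, and we use the same reweighting.

For the exact constant we use partial colouring [17], through a second-order potential argument in the spirit of Pesenti and Vladu [18]. The construction combines exponential tilting for random sign polytopes [19] with the use of $\varepsilon$-nets to approximate convex bodies [20].

**Novelty.** To our knowledge, the following are new: the barrier for all entrywise rules, the gap theorem for the saddle polytopes, the optimality of the certificates, and the exact selector trade-off. We claim no priority for the tools just listed.

# 3 Definitions and imported results

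Payoffs lie in $[0,1]$, and algorithmic inputs are rational. The two regrets of a profile are $r_R$ and $r_C$. We write

$$\rho=\max\{r_R,r_C\},\qquad g=r_R+r_C,$$

and call $g$ the *total regret*. For a matrix $A$, put $A(p,p')=p^{\mathsf T}Ap'$. Actions are identified with pure strategies. The game (1) is denoted by $G_T$. We write $D=D_T=M+3S$, where $M=(T+T^{\mathsf T})/2$ and $S=(T-T^{\mathsf T})/2$, and $\Phi(z)=\max_hD(h,z)$.

Let $X^*$ and $Y^*$ be the sets of row-optimal and column-optimal strategies of $D$. For $x\in X^*$ and $y\in Y^*$, Lemmas 5.1–5.3 of [1] and their proofs give

$$3\rho(z,z)=\Phi(z)-T(z,z),\qquad \rho(y,y)\le\frac v3,\qquad \Phi(x)\le\frac{3-v}{2},\qquad T(x,x)\ge v.\tag{2}$$

The distance between two games is the largest difference between corresponding payoffs. Moving a distance $\eta$ changes each regret by at most $2\eta$, and a nearest common-kernel game is computable in polynomial time [1, Lemma 5.10 and Proposition 5.11].

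**Lemma 3.1** (Common deviation). *For an action $h$, define*

$$\Psi_h(w,w')=D(h,w)+D(h,w')-T(w,w')-T(w',w).$$

*If $W$ is a set of strategies and $p,p'\in\operatorname{conv}W$, then in $G_T$*

$$6\rho(p,p')\ge3g(p,p')\ge\Psi_h(p,p')\ge\inf_{w,w'\in W}\Psi_h(w,w').$$

*Proof.* Since $D+D^{\mathsf T}=T+T^{\mathsf T}$, the players' gains from deviating to $h$ sum to $\Psi_h(p,p')/3$. The function $\Psi_h$ is affine in each argument. □

# 4 The $1/5$ barrier for entrywise auxiliary games

## 4.1 One-saddle methods

An *entrywise rule* is a function $\phi:[0,1]^2\to\mathbb R$ that is rational on $\{0,1\}^2$. It defines the zero-sum game

$$A_{ij}=\phi(T_{ij},T_{ji}),$$

in which the row player maximizes. The pairs $(T_{ij},T_{ji})$ and $(R_{ij},C_{ij})$ determine each other, so this covers every entrywise function of the two payoffs.

A *one-saddle method of depth $k$* has a fixed rule $\phi$ and proceeds as follows.

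1. It obtains an optimal pair $(x,y)$ of $A$ and starts a list with these two strategies.
2. At most $k$ times, it chooses a convex combination of the list and appends a best response to it in $G_T$.
3. It outputs two convex combinations of the list, one for each player.

The weights may depend on the whole game and may take unlimited time to find. A worst-case guarantee must hold for every optimal pair and every best response that the subroutines can return. The algorithm of [1] has depth $0$ and guarantee $1/5$ in this sense.

## 4.2 The barrier theorem

**Lemma 4.1** (Binary lift). *Suppose that $\phi(0,0)=0$. Put $c=\phi(1,1)$, $\gamma=\phi(1,0)$, $\nu=-\phi(0,1)$, and*

$$\widehat\phi(a,b)=c\min\{a,b\}+\gamma(a-b)_+-\nu(b-a)_+ .$$

*Let $\widehat T$ be a rational kernel. There is a binary kernel $T$, with one block of actions for each action of $\widehat T$, that has the following property. If $e$ lies in block $w$ and $z$ is uniform on block $w'$, then, with $(a,b)=(\widehat T(w,w'),\widehat T(w',w))$,*

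$$T(e,z)=a,\qquad T(z,e)=b,\qquad A(e,z)=\widehat\phi(a,b),\qquad A(z,e)=\widehat\phi(b,a).$$

*Proof.* Let $L$ be a common denominator of $\widehat T$. For $0\le i,j<L$, set

$$T((w,i),(w',j))=\mathbf 1\big[(i+j)\bmod L<L\,\widehat T(w,w')\big].$$

For fixed $i$ and uniform $j$, the residue is uniform. The same residue determines an entry and its transpose. The pair of entries therefore equals $(1,1)$, $(1,0)$, and $(0,1)$ with probabilities $\min\{a,b\}$, $(a-b)_+$, and $(b-a)_+$, respectively. □

**Theorem 4.2** (One-saddle barrier). *For every entrywise rule $\phi$ and every $k\ge0$, there are a binary kernel $T$, an optimal pair $(x,y)$ of $A$, and actions $h_1,\dots,h_{k+1}$ such that:*

*(i) for $0\le t\le k$, the action $h_{t+1}$ is a best response to every strategy in $\operatorname{conv}\{x,y,h_1,\dots,h_t\}$;*

*(ii) $g(p,p')\ge2/5$ for all $p,p'\in\operatorname{conv}\{x,y,h_1,\dots,h_k\}$.*

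*Hence the best worst-case guarantee of a one-saddle method is exactly $1/5$, at every depth.*

*Proof.* Positive affine changes of $\phi$ preserve optimal pairs. Replacing $\phi(a,b)$ by $-\phi(b,a)$ replaces $A$ by $-A^{\mathsf T}$, which exchanges the roles of $x$ and $y$. We may thus assume that $\phi(0,0)=0$ and $c\in\{0,1\}$.

Define $\widehat T$ on actions $x,y,h_1,\dots,h_{k+1}$ by

$$\begin{array}{c|ccc}\widehat T&x&y&h_i\\\hline x&d&a''&b\\ y&b''&0&b'\\ h_j&a&a'&\mathbf 1[j>i]\end{array}$$

We choose these parameters together with a number $V\in[0,3/5]$, which will be the value of $A$.

*Step 1: the maximizer.* Choose $V,d,a,b$ from the following table.

| Case | $V$ | $d$ | $(a,b)$ | $\widehat\phi(b,a)-V$ |
|---|---|---|---|---|
| $c=1,\ \nu\le1$ | $3/5$ | $3/5$ | $(1,\,4/5)$ | $(1-\nu)/5$ |
| $c=1,\ 1<\nu\le5/2$ | $(10-\nu)/15$ | $V$ | $(1,\,(11+\nu)/15)$ | $(\nu-1)^2/15$ |
| $c=1,\ 5/2<\nu\le7$ | $(10-\nu)/15$ | $1/2$ | $(1,\,9/10)$ | $(7-\nu)/30$ |
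| $c=1,\ 7<\nu<10$ | $(10-\nu)/15$ | $2/5$ | $(14/15,\,13/15)$ | $1/5$ |
| $c=0$ or $\nu\ge10$ | $0$ | $1/5$ | $(4/5,\,4/5)$ | $4c/5$ |

The last column uses $\widehat\phi(b,a)=cb-\nu(a-b)$. Put $F_x=2a-b$. In every row,

$$\widehat\phi(d,d)\ge V,\qquad\widehat\phi(b,a)\ge V,\qquad F_x-d=\tfrac35,\qquad2b-a\le\tfrac45.\tag{3}$$

Moreover, $F_x=4/5$ if $V=0$, and $F_x\ge1$ if $V>0$.

*Step 2: the minimizer.* Let $P_0=(3/5,3/5)$ if $c=0$ or $\nu\le1$, and let $P_0=(2/3,11/15)$ otherwise. Then $\widehat\phi(P_0)$ equals $3c/5$ or $(10-\nu)/15$, respectively, so $\widehat\phi(P_0)\le V$. Choose the remaining parameters as follows, and put $F_y=2a'-b'$.

| Case | $(a'',b'')$ | $(a',b')$ | $F_y$ |
|---|---|---|---|
| $V=0$ | $(0,0)$ | $P_0$ | $3/5$ |
| $V>0,\ \gamma\ge10V/3$ | $(V/\gamma,0)$ | $P_0$ | $3/5$ |
| $V>0,\ V\le\gamma<10V/3$ | $(V/\gamma,0)$ | $(V/\gamma,0)$ | $2V/\gamma$ |
| $V>0,\ \gamma<V$ | $(V,V)$ | $(1,0)$ | $2$ |

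Recall that $V>0$ implies $c=1$. In every row,

$$\widehat\phi(a'',b'')=V,\qquad\widehat\phi(a',b')\le V,\qquad F_y\ge\max\{\tfrac35,\,2a''-b''\},\qquad2b'-a'\le\tfrac45.\tag{4}$$

We also have

$$F_x+F_y-a''-b''\ge\tfrac65,\tag{5}$$

because in the four rows the left side is at least $7/5$, $13/10$, $13/10$, and $9/5$.

*Step 3: optimality.* Apply Lemma 4.1. From now on, $x$ and $y$ denote the uniform strategies on their blocks, and $h_j$ denotes one action of its block.

In $A$, the strategy $x$ earns $\widehat\phi(d,d)$, $V$, or $\widehat\phi(b,a)$ against each column. All three are at least $V$. Against $y$, each row earns $0$, $V$, or $\widehat\phi(a',b')$. All three are at most $V$. So $(x,y)$ is an optimal pair.

*Step 4: best responses.* Every action $e$ satisfies

$$D(e,x)\in\{d,\ 2b''-a'',\ F_x\},\qquad D(e,y)\in\{2a''-b'',\ 0,\ F_y\},\qquad D(e,h_i)\le2.$$

Since $2b''-a''\le3/5$, relations (3) and (4) give $\Phi(x)=F_x$ and $\Phi(y)=F_y$. The action $h_{t+1}$ attains both values, and it earns $2$ against every $h_i$ with $i\le t$. This proves (i).

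*Step 5: regret.* Let $\Psi=\Psi_{h_{k+1}}$ and $i,j\le k$. Then

$$\begin{aligned}\Psi(x,x)&=2(F_x-d),&\Psi(y,y)&=2F_y,&\Psi(x,y)&=F_x+F_y-a''-b'',\\ \Psi(x,h_i)&=2-(2b-a),&\Psi(y,h_i)&=2-(2b'-a'),&\Psi(h_i,h_j)&\ge3.\end{aligned}$$

By (3)–(5), each of these is at least $6/5$. Lemma 3.1 proves (ii). □

The rule $D_T$ has $\nu=1$. This is the point at which the square $(\nu-1)^2$ in Step 1 vanishes.

## 4.3 Removing ties

Some convention on ties is necessary in Theorem 4.2, since a constant rule makes every strategy optimal. For $D_T$ none is needed.

**Proposition 4.3** (Unique saddle pair). *For $k\ge0$ and rational $0<\varepsilon\le1/10$, there is a kernel with $k+3$ actions such that $D_T$ has a unique optimal pair and every run of a depth-$k$ method based on $D_T$ has regret at least $1/5-\varepsilon$.*

*Proof.* Put $v=3/5-\varepsilon$ and $\varepsilon_j=j\varepsilon/(k+1)$ for $1\le j\le k+1$. Define

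$$\begin{array}{c|ccc}T&x&y&h_i\\\hline x&3/5&v/2&4/5\\ y&0&0&0\\ h_j&1-\varepsilon_j/2&(v-\varepsilon_j)/2&(1-\varepsilon_j/2)\,\mathbf 1[j>i]\end{array}\tag{6}$$

The entry $D(x,y)=v$ is the strict minimum of its row and the strict maximum of its column. So $(x,y)$ is the unique optimal pair.

If $j>t+1$, then $h_{t+1}$ earns strictly more than $h_j$ against each of $x,y,h_1,\dots,h_t$. By induction, the strategies available after $t$ rounds are supported on $\{x,y,h_1,\dots,h_t\}$.

For $\Psi=\Psi_{h_{k+1}}$, we have $\Psi(y,y)=6/5-4\varepsilon$ and $\Psi(x,x)=6/5-2\varepsilon$. Also $\Psi(x,y)\ge6/5-2\varepsilon$, and every pair containing some $h_i$ with $i\le k$ has $\Psi\ge7/5-2\varepsilon$. Apply Lemma 3.1. □

For $k=0$ this answers Open Problem 10.1 of [1]. Whichever saddle pair is selected, the worst-case regret after segment optimization is $1/5$, already on $3\times3$ kernels.

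## 4.4 Two saddles cross the barrier

**Proposition 4.4** (Two-saddle algorithm). *Let $x\in X^*$ and $y\in Y^*$. Let $z_0$ be optimal in the skew-symmetric game $R_T-C_T=2S$, and put $z=(5x+z_0)/6$. One of $(y,y)$ and $(z,z)$ has regret at most $17/86$.*

*Proof.* Since $Sz_0\le0$, we have $\Phi(z_0)\le1$ and $M(x,z_0)\ge D(x,z_0)\ge v$. Hence $T(z,z)\ge(25v+10v)/36$. By (2) and the convexity of $\Phi$,

$$3\rho(z,z)\le\frac56\cdot\frac{3-v}{2}+\frac16-\frac{35v}{36}=\frac{51-50v}{36}.$$

Also $3\rho(y,y)\le v$. The two bounds meet at $v=51/86$. □

# 5 Optimization over the saddle polytopes

Open Problem 10.2 of [1] concerns the quantity

$$\operatorname{opt}(T)=\min_{z\in\mathcal H(T)}\rho(z,z),\qquad\mathcal H(T)=\operatorname{conv}(X^*\cup Y^*),$$

which lies in $[0,1/5]$. We show that this whole interval can encode the value of a free game.

A *free game* has finite question sets $Q_1,Q_2$, finite answer sets $\Sigma_1,\Sigma_2$, and rational acceptance probabilities $P(i,j,\alpha,\beta)\in[0,1]$. Its value $\omega$ is the maximum of $\mathbb E\,P(i,j,\alpha(i),\beta(j))$ over answer functions, where $i$ and $j$ are independent and uniform. Independently randomized answers do not increase the value.

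**Theorem 5.1** (Value-preserving reduction). *Given a free game and a rational $0<\varepsilon\le1/10$, one can construct in polynomial time a kernel $T$ such that:*

*(i) some $y\in Y^*$ has $\rho(y,y)\le(1-\omega)/5$;*

*(ii) all $p,p'\in\mathcal H(T)$ satisfy $\rho(p,p')\ge(1-\omega)/5-\varepsilon$.*

*Proof.* Add to each answer set a symbol $\perp$ that is always rejected. This preserves $\omega$. Let $U=Q_1\times Q_2\times\Sigma_1\times\Sigma_2$ and $q=|Q_1||Q_2|$. The *label* of $w=(i,j,\alpha,\beta)$ is $\ell(w)=(i,j)$. For $w'=(i',j',\alpha',\beta')$, put

$$K(w,w')=\tfrac12\big(P(i,j',\alpha,\beta')+P(i',j,\alpha',\beta)\big).$$

Call a distribution on $U$ *balanced* if its label is uniform. If $y$ and $y'$ are balanced, each of the two expectations in $K(y,y')$ is the success probability of a pair of randomized answer functions. So $K(y,y')\le\omega$. Optimal answer functions give a balanced $y$ with $K(y,y)=\omega$.

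The actions of $T$ are the elements of $U$, one action $x_\ell$ for each label, and one action $h$. With $v=3/5-\varepsilon$, define

$$\begin{array}{c|ccc}T&w'&x_{\ell'}&h\\\hline w&vK(w,w')&0&0\\ x_\ell&\frac12\big(v+\varepsilon(\mathbf 1[\ell(w')=\ell]-1/q)\big)&3/5&4/5\\ h&(v-\varepsilon)/2&1&0\end{array}$$

Let $x$ be uniform on the actions $x_\ell$. In $D$, it earns $v$ against $U$ and $3/5>v$ against every other column. A balanced $y$ satisfies

$$D(w,y)=vK(w,y)\le v,\qquad D(x_\ell,y)=v,\qquad D(h,y)=v-\varepsilon.$$

So the value is $v$, and $x$ and all balanced distributions are optimal.

There are no other optimal strategies. A minimizer must be supported on $U$, and the rows $x_\ell$ then force every label to have mass at most $1/q$. Against the balanced distribution that always answers $\perp$, only the rows $x_\ell$ earn $v$. A maximizer is therefore supported on these rows, and the columns in $U$ force each of them to have mass at least $1/q$.

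By (2), a balanced $y$ with $K(y,y)=\omega$ has regret $v(1-\omega)/3$. This proves (i). For balanced $y,y'$,

$$\Psi_h(y,y')\ge2v(1-\omega)-2\varepsilon\ge\tfrac65(1-\omega)-4\varepsilon,$$

$$\Psi_h(x,y)=\tfrac65+\tfrac v2-\varepsilon\ge\tfrac65,\qquad\Psi_h(x,x)=\tfrac65.$$

Lemma 3.1 proves (ii). □

**Corollary 5.2** (Exact optimization). *Deciding whether $\operatorname{opt}(T)=0$ is NP-hard.*

*Proof.* Given a graph, let the questions be its vertices and the answers be three colours. Reject equal vertices with different colours and adjacent vertices with equal colours, and accept otherwise. Then $\omega=1$ if the graph is 3-colourable, and $\omega\le1-1/q$ if it is not. Take $\varepsilon=1/(10q)$. □

**Proposition 5.3** (Quasi-polynomial scheme). *For $0<\delta<1$, a point of $\mathcal H(T)$ with regret at most $\operatorname{opt}(T)+\delta$ can be found by solving $m^{O(\delta^{-2}\log m)}$ linear programs of polynomial size.*

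*Proof.* The set $\mathcal H(T)$ consists of the sums $x'+y'$ with

$$x',y'\ge0,\qquad\mathbf 1^{\mathsf T}(x'+y')=1,\qquad D^{\mathsf T}x'\ge v(\mathbf 1^{\mathsf T}x')\mathbf 1,\qquad Dy'\le v(\mathbf 1^{\mathsf T}y')\mathbf 1.\tag{7}$$

Enumerate the empirical distributions $\hat z$ of $\lceil\ln(4m)/(2\delta^2)\rceil$ actions. For each, minimize $\Phi(z)-M(\hat z,z)$ subject to $z\in\mathcal H(T)$ and $\|M(z-\hat z)\|_\infty\le\delta$. On this set the objective is within $\delta$ of $3\rho(z,z)$. By Hoeffding's inequality, a minimizer of the regret is feasible for some $\hat z$. Return the best solution found. □

# 6 Sharpness of the robustness certificates

Given a kernel $T$ and a sign $\sigma_i$ for each action, define a game $G'$ by

$$R'_{ij}=(R_T)_{ij}+\eta\sigma_i,\qquad C'_{ji}=(R_T)_{ij}-\eta\sigma_i.\tag{8}$$

If a symmetric game $(R,R^{\mathsf T})$ is within distance $\eta$ of $G'$, then $R_{ij}$ is within $\eta$ of both numbers in (8). Hence $R=R_T$. So $G_T$ is the unique nearest common-kernel game, and it is at distance exactly $\eta$.

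**Proposition 6.1** (Sharp projection guarantee). *For rational $0\le\eta\le7/30$ and $0<\varepsilon\le1/10$, there is a $3\times3$ game at distance $\eta$ from the class with the following properties. Its nearest kernel and the saddle pair of that kernel are unique. Every symmetric profile on the saddle segment has regret at least $1/5+2\eta-\varepsilon$.*

*Proof.* Take (6) with $k=0$, and apply (8) with $\sigma_{h_1}=1$ and $\sigma_x=\sigma_y=-1$. The entries of $R_T$ lie in $[7/30,22/30]$, so $G'$ has payoffs in $[0,1]$. For $z$ on the segment, deviating from $(z,z)$ to $h_1$ gains the row player $\Psi_{h_1}(z,z)/6+2\eta\ge1/5-\varepsilon+2\eta$. □

This answers Open Problem 10.4 of [1]. Neither the coefficient $2$ nor the radius $1/15$, below which the guarantee is less than $1/3$, can be improved for that algorithm.

The next reduction applies to all algorithms. Let $\mathcal G(v,\eta)$ be the class of square games whose nearest common-kernel game is unique, lies at distance $\eta$, and has saddle value $v$. By (2), regret $v/3+2\eta$ is achievable on this class in polynomial time.

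**Theorem 6.2** (Beating the certificate). *Let $v,\eta\ge0$ be rational, with $0<\kappa:=v/3+2\eta\le1/12$. Every bimatrix game $H$ can be mapped in polynomial time to a game $G'\in\mathcal G(v,\eta)$ such that any profile of $G'$ with regret less than $\kappa$ yields, in polynomial time, a profile of $H$ with regret less than $12\kappa$.*

*Proof.* We use von Neumann's symmetrization of $H=(R^H,C^H)$:

$$B((i,j),(i',j'))=\tfrac12\big(R^H_{ij'}+C^H_{i'j}\big).$$

The total regret of a profile $(p,p')$ in $(B,B^{\mathsf T})$ is the average of the total regrets in $H$ of the marginal profiles $(p_1,p'_2)$ and $(p'_1,p_2)$.

Take two copies $(w,+)$ and $(w,-)$ of each action $w$ of $B$. On these actions put $D=(J+B)/2$, ignoring the signs, and $T=(2D+D^{\mathsf T})/3$. Add an action $o$, with $T(o,\cdot)=0$ and $T(e,o)=v/2$ for $e\ne o$. Column $o$ of $D_T$ has maximum $v$, and every row $e\ne o$ has minimum $\min\{v,1/2\}=v$. So the saddle value is $v$.

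Apply (8) with $\sigma_{(w,\pm)}=\pm1$ and $\sigma_o=-1$, and then reset $C'_{oo}=1/3-\eta$. All payoffs remain in $[0,1]$. Diagonal payoffs of common-kernel games are at least $1/3$, so the nearest kernel is still unique and at distance $\eta$.

Write a profile as $p=\alpha o+(1-\alpha)\tilde p$ and $p'=\alpha'o+(1-\alpha')\tilde p'$, where $\tilde p$ and $\tilde p'$ avoid $o$. Let $\tilde g$ be the total regret of $(\tilde p,\tilde p')$ in $(B,B^{\mathsf T})$. Let the row player deviate to the $+$ copy of a $B$-best response to $\tilde p'$. Let the column player deviate to the $-$ copy of a $B$-best response to $\tilde p$. Each deviation receives the largest possible perturbation, $+\eta$. The sum of the two gains is therefore:

- exactly $2\kappa$ at $(o,o)$;
- at least $1/6\ge2\kappa$ at $(o,\tilde p')$ and at $(\tilde p,o)$;
- at least $\tilde g/6$ at $(\tilde p,\tilde p')$.

The sum at $(p,p')$ is a convex combination of these four values. If $\rho(p,p')<\kappa$, it is less than $2\kappa$, and hence $\tilde g<12\kappa$. One of the two marginal profiles then has regret less than $12\kappa$ in $H$. □

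Regret $1/n$ is PPAD-hard to achieve in $n\times n$ games [12]. Thus any strict improvement on the certificate is PPAD-hard when $v$ and $\eta$ are part of the input.

# 7 Optimal compressed selectors

A *$q$-selector* is any bimatrix game whose rows carry labels in $[q]$. The number of rows is unrestricted. Let $p$ be the label distribution of the row strategy, let $u$ be uniform on $[q]$, and let $\mathrm{TV}(p,u)=\frac12\|p-u\|_1$.

Define $\Lambda(q,N)$ as the infimum of the numbers $\Lambda$ for which some $q$-selector with at most $N$ columns satisfies

$$\mathrm{TV}(p,u)\le\Lambda\,(r_R+r_C)\quad\text{at every profile}.\tag{9}$$

Define $\Gamma(q,N)$ in the same way with $\rho$ in place of $r_R+r_C$. Since $\rho\le g\le2\rho$,

$$\Lambda(q,N)\le\Gamma(q,N)\le2\Lambda(q,N).\tag{10}$$

The full-subset selector [1, Theorem 6.2] gives $\Lambda(q,2^q+1)\le2$ and $\Gamma(q,2^q+1)\le3-1/q$. Put

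$$I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$

This function is convex, and $t^2/2\le I(t)\le t^2$ for $|t|\le1$.

**Theorem 7.1** (Exact size–coefficient trade-off). *Let $\theta$ be the largest number in $(0,1/2]$ with $qI(\theta)\le\ln(N/q)$. As $q\to\infty$ and $N/q\to\infty$,*

$$\Lambda(q,N)=\frac{1+o(1)}{\theta}.$$

## 7.1 The lower bound

**Lemma 7.2** (Almost complete colouring). *Let $0<\delta<1$ and $N\ge q$. Let $a_1,\dots,a_N\in[-1,1]^q$, and let $E\subseteq\mathbb R^q$ be a subspace of codimension at most $2$. Some $w\in E$ satisfies*

$$\max_j\langle a_j,w\rangle\le L:=\sqrt{2(1+\delta)q\ln\frac N{\delta^2q}},\qquad\|w\|_1\ge q-\frac{1+\delta}{\delta}(\delta^2q+2).$$

*Proof.* Put $\lambda=L/((1+\delta)q)$ and $\beta=(1+\delta)\lambda^2/2$. Let $w$ maximize

$$F(w)=\beta\|w\|_2^2-\ln\sum_je^{\lambda\langle a_j,w\rangle}$$

over the points of $E\cap[-1,1]^q$ that satisfy $\langle a_j,w\rangle\le L$ for all $j$. From $F(w)\ge F(0)$ we get $\sum_je^{\lambda\langle a_j,w\rangle}\le Ne^{\beta q}$. So at most $Ne^{\beta q-\lambda L}=\delta^2q$ of these $N$ constraints are tight.

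Suppose that $f$ coordinates of $w$ lie in $(-1,1)$. Let $E'$ consist of the vectors of $E$ that are supported on those coordinates and orthogonal to all tight $a_j$. Then $\dim E'\ge f-\delta^2q-2$.

For each unit vector $e\in E'$, small moves in both directions $\pm e$ are feasible. The second derivative of $F$ along $e$ is thus nonpositive, which gives

$$2\beta\le\lambda^2\operatorname{Var}_j\langle a_j,e\rangle\le\lambda^2\,\mathbb E_j\langle a_j,e\rangle^2,$$

where $j$ has probability proportional to $e^{\lambda\langle a_j,w\rangle}$. Summing over an orthonormal basis of $E'$ gives $(1+\delta)\dim E'\le f$. Hence $f\le(1+\delta)(\delta^2q+2)/\delta$. Finally, $\|w\|_1\ge q-f$. □

*Proof of the lower bound in Theorem 7.1.* Suppose that (9) holds, and let $(x^*,y^*)$ be a Nash equilibrium. Its label distribution is uniform. Let $x^{(i)}$ be $x^*$ conditioned on label $i$. With $C$ the column payoff matrix, define

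$$a_j(i)=2C(x^{(i)},j)-1,\qquad a_*=\sum_jy^*_ja_j.$$

From now on $j$ ranges over the best responses to $x^*$, so $\langle a_j-a_*,\mathbf 1\rangle=0$.

Let $w\perp\mathbf 1$. For small $t>0$, play $\sum_i\frac{1+tw_i}{q}x^{(i)}$ against $y^*$. The row regret is $0$, and the column regret is $\frac t{2q}\max_j\langle a_j-a_*,w\rangle$. The total variation is $\frac t{2q}\|w\|_1$. Therefore

$$\|w\|_1\le\Lambda\max_j\langle a_j-a_*,w\rangle\qquad\text{for all }w\perp\mathbf 1.\tag{11}$$

By passing to subsequences, it suffices to treat three cases. Fix $0<\delta<1$ and let $E=\{\mathbf 1,a_*\}^\perp$.

*Case 1: $\theta=1/2$.* Take $w=\pm(e_1-u)$, with the sign chosen so that $\pm a_*(1)\ge0$. The maximum in (11) is at most $1$. So $\Lambda\ge2-2/q$.

*Case 2: $\theta<1/2$ and $\theta$ is bounded away from $0$.* Here $qI(\theta)=\ln(N/q)$. Let $s$ be a uniform sign vector. Since $\mathbb Ee^{\lambda\langle a_j,s\rangle}\le(\cosh\lambda)^q$, Chernoff's bound and the convexity of $I$ give

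$$\Pr\Big[\max_j\langle a_j,s\rangle\ge(1+\delta)\theta q\Big]\le Ne^{-qI((1+\delta)\theta)}\le qe^{-\delta qI(\theta)}=o(1).$$

Let $w$ be the orthogonal projection of $s$ onto $E$. Then $\mathbb E\|s-w\|_2^2\le2$, so $\|s-w\|_1\le2\sqrt q$ with probability at least $1/2$. For a suitable $s$, inequality (11) gives $q-2\sqrt q\le\Lambda\big((1+\delta)\theta q+2\sqrt q\big)$.

*Case 3: $\theta\to0$.* Here $\ln(N/q)=(1+o(1))q\theta^2/2$, and this tends to infinity. Lemma 7.2 and (11) give $1-2\delta-o(1)\le\Lambda\theta\big(\sqrt{1+\delta}+o(1)\big)$.

Since $\delta$ was arbitrary, $\Lambda\theta\ge1-o(1)$ in every case. □

## 7.2 The matching construction

We use the $\varepsilon$-net theorem [21, 22] in the following form. For a finitely supported probability measure on $\mathbb R^q$ and $0<\pi\le1/2$, some $O((q/\pi)\ln(1/\pi))$ points of its support meet every closed halfspace of measure at least $\pi$.

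**Lemma 7.3** (Centering does not increase the rate). *Let $s\in\{\pm1\}^q$ be nonconstant with average $t$. Let $0<\tau<1/2$ and $\mu_i=\tau(s_i-t)$. Then $\sum_iI(\mu_i)\le qI(\tau)$.*

*Proof.* Put $\psi(r)=I(r)/r$ and $H(t)=\frac12\big[\psi(\tau(1-t))+\psi(\tau(1+t))\big]$. Then $\sum_iI(\mu_i)=q\tau(1-t^2)H(t)$. The function $H$ is an even power series with nonnegative coefficients, and $H(1)=\psi(2\tau)/2\le\tau\le2H(0)$. So $H(t)\le(1+t^2)H(0)$, and the sum is at most $q\tau H(0)=qI(\tau)$. □

*Proof of the upper bound in Theorem 7.1.* Fix $0<\delta<1$. Put $\tau=(1-\delta)\theta$, $b=11/\delta$, and

$$\Omega=\{a\in\{\pm1\}^q:|\langle a,\mathbf 1\rangle|\le b\sqrt q\}.$$

We claim that for every nonzero $w\perp\mathbf 1$, a uniform sign vector $a$ satisfies

$$\Pr\big[a\in\Omega,\ \langle a,w\rangle\ge\tau\|w\|_1\big]\ge\pi:=\frac\delta{56}\,e^{-qI(\tau)-b\tau\sqrt q}.\tag{12}$$

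Choose signs $s$ with $\langle s,w\rangle=\|w\|_1$, and define $\mu$ as in Lemma 7.3. Then

$$\langle\mu,\mathbf 1\rangle=0,\qquad\langle\mu,w\rangle=\tau\|w\|_1,\qquad\|\mu\|_2^2\le q\tau^2,\qquad1-\mu_i^2\ge\delta.$$

Draw the signs $a_i$ independently with means $\mu_i$, and let $Z=\langle a-\mu,w\rangle$. Each $a_i-\mu_i$ is bounded by $2$ and has variance at least $\delta$. Hence $\mathbb EZ^4\le(3+4/\delta)(\mathbb EZ^2)^2$. Since $\mathbb EZ=0$, the Cauchy–Schwarz and Hölder inequalities give

$$\Pr[Z>0]\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac\delta{28}.$$

The log-density of this distribution with respect to the uniform one is $Y=\sum_i\ln(1+\mu_ia_i)$. Lemma 7.3 gives $\mathbb EY\le qI(\tau)$, and

$$\operatorname{Var}Y=\sum_i(1-\mu_i^2)\operatorname{artanh}^2\mu_i\le\sum_i\frac{\mu_i^2}{1-\mu_i^2}\le\frac{q\tau^2}\delta.$$

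By Chebyshev's inequality, the events $Y>qI(\tau)+b\tau\sqrt q$ and $a\notin\Omega$ have total probability at most $2/(\delta b^2)<\delta/56$. So with probability at least $\delta/56$, we have $Z>0$ and neither event occurs. Changing back to the uniform measure proves (12).

Apply the $\varepsilon$-net theorem to the uniform measure on $\Omega$. It gives $\mathcal A\subseteq\Omega$ such that $\max_{a\in\mathcal A}\langle a,w\rangle\ge\tau\|w\|_1$ for all $w\perp\mathbf 1$. We have $qI(\tau)\le(1-\delta)\ln(N/q)$ and $q\tau^2\le2\ln(N/q)$. So $|\mathcal A|\le q(N/q)^{1-\delta+o(1)}$, which is eventually at most $N$.

Take rows $[q]$ and columns $\mathcal A$, with payoffs

$$C(i,a)=\frac12+\frac{a_i-\langle a,u\rangle}{2(1+b/\sqrt q)},\qquad R(i,a)=1-C(i,a).$$

These lie in $[0,1]$. The game is constant-sum, and the uniform row strategy earns $1/2$ against every column. So every profile satisfies

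$$r_R+r_C\ge\max_aC(p,a)-\frac12=\frac{\max_a\langle a,p-u\rangle}{2(1+b/\sqrt q)}\ge\frac{(1-\delta)\theta}{1+b/\sqrt q}\,\mathrm{TV}(p,u).$$

Since $\delta$ was arbitrary, the theorem follows. □

**Corollary 7.4** (Cost of compression). *As $q\to\infty$:*

*(a) for fixed $k>1$, $\Lambda(q,q^k)\sim\sqrt{q/(2(k-1)\ln q)}$ and $\Gamma(q,q^k)=\Theta(\sqrt{q/\log q})$;*

*(b) the inequality $\mathrm{TV}(p,u)\le3\rho$ requires at least $(2^{5/3}/3)^{q-o(q)}$ columns, where $2^{5/3}/3\approx1.058$;*

*(c) the best total-regret coefficient at any size is $2+o(1)$, and $(3^{3/4}/2)^{q+o(q)}$ columns are necessary and sufficient for it, where $3^{3/4}/2\approx1.140$.*

*Proof.* Use Theorem 7.1, inequality (10), monotonicity in $N$, and the values $e^{I(1/3)}=2^{5/3}/3$ and $e^{I(1/2)}=3^{3/4}/2$. □

Parts (a) and (b) answer Open Problem 10.5 of [1], even for selectors with arbitrary payoffs.

# 8 Conditional running-time lower bounds

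Only this section uses complexity hypotheses. We import two theorems about deterministic algorithms.

- Under the Exponential Time Hypothesis (ETH), for each fixed $\delta\in(0,1)$, distinguishing $\omega=1$ from $\omega\le\delta$ in free games of size $n$ requires time $n^{(\log n)^{1-o(1)}}$ [7, Sections 6.3–6.4].
- There is $\varepsilon_0\in(0,1)$ such that, under ETH for PPAD, finding a profile of regret at most $\varepsilon_0$ in an $n\times n$ game requires time $n^{(\log n)^{1-o(1)}}$ [13].

**Corollary 8.1** (The full gap is hard). *Assume ETH and fix $0<\delta<1/5$. Distinguishing $\operatorname{opt}(T)=0$ from $\operatorname{opt}(T)\ge1/5-\delta$ requires time $m^{(\log m)^{1-o(1)}}$. So does finding a profile in $\mathcal H(T)^2$ with regret less than $1/5-\delta$, even when $Y^*$ is promised to contain an exact symmetric equilibrium.*

*Proof.* Apply Theorem 5.1 with a rational $\varepsilon\le\delta/2$. The number of actions is linear in the size of the free game. If $\omega=1$, then $Y^*$ contains an exact equilibrium. If $\omega\le\delta$, every profile in $\mathcal H(T)^2$ has regret at least $1/5-\delta$. A search algorithm, stopped at its time bound, distinguishes the two cases, because regret and membership in (7) can be checked in polynomial time. □

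Proposition 5.3 nearly matches this running time.

**Corollary 8.2** (An exact polynomial-time threshold). *Assume ETH for PPAD. Fix rational $v,\eta\ge0$ with $0<v/3+2\eta\le\varepsilon_0/12$. On $\mathcal G(v,\eta)$, regret $v/3+2\eta$ is achievable in polynomial time, while any smaller regret requires time $m^{(\log m)^{1-o(1)}}$.*

*Proof.* The algorithm is that of [1]. For the lower bound apply Theorem 6.2, which gives $m=2n^2+1$. □

# 9 Limitations and open problems

Theorem 4.2 concerns one fixed entrywise rule and worst-case ties. Corollary 8.2 applies to all algorithms, but only in a small range given by an unspecified constant. Theorem 7.1 is exact for total regret and leaves a factor of two for maximum regret.

**Open Problem 9.1** (Several saddles). Determine the best guarantee obtainable from any number of entrywise auxiliary games, followed by mixing. It is at most $17/86$.

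**Open Problem 9.2** (Maximum-regret selectors). Determine the leading constant of $\Gamma(q,N)$.

# 10 Conclusion

The constant $1/5$ is the cost of solving only one entrywise auxiliary game. A different entrywise rule, added best responses, and optimal mixing do not lower the worst case, while a second saddle problem does. The robustness bound of [1] is sharp as well. Its selector can be shrunk from $2^q$ to about $1.14^q$ columns at asymptotically the same total-regret coefficient, and no further.
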